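# The Limits of Quadratic Transfers in Close Collective Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large group with independent private values selects one of several alternatives by buying votes at a quadratic cost. For a fixed prior that already identifies the best alternative, this procedure is known to be asymptotically efficient. Does it remain so when the best alternative is in doubt? We show that its symmetric equilibria do not. With two alternatives, and a positive lower bound on the variance of the difference in values, the predictable part of the welfare margin is counted at half weight. The worst-case probability of a wrong decision converges to $0.1613\ldots$. No neutral, monotone vote-buying mechanism guarantees a smaller limit for every such variance bound, provided the elasticity of its marginal cost is bounded away from zero and infinity. With three or more alternatives, there are fixed priors with tied means under which every symmetric equilibrium errs with non-vanishing probability. With enough alternatives, this probability can be arbitrarily close to one.

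## 1 Introduction

Suppose that a large group must adopt one of several alternatives, that each member privately knows what each alternative is worth to her, and that the group wants the alternative of greatest total value. Eguia et al. (2023) propose a quadratic-transfers mechanism (QTM) for this task. Agents buy votes for or against each alternative and pay their squares to the other agents, and a logit lottery over the vote totals picks the outcome. The mechanism balances the budget, makes no use of the prior, and asks for vanishing payments. For each fixed prior with distinct expected values and a mild support condition, every symmetric equilibrium selects the utilitarian optimum with probability tending to one.

Under these hypotheses, the law of large numbers reveals the optimum before any vote is cast. There are good reasons to expect efficiency to extend to close decisions, in which the vote has something to discover. For two alternatives, Lalley and Weyl (2019) prove that quadratic voting is asymptotically efficient for each fixed smooth prior, even when the means are exactly tied. Monroe and Waggoner (2024) give a distribution-free welfare guarantee for binary QTM under complete information. Eguia et al. also show that all agents come to perceive nearly the same chance of being pivotal, which is the premise of the usual argument for quadratic costs (Goeree and Zhang 2017, Lalley and Weyl 2018).

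In this paper we show that the extension fails. With two alternatives, QTM elects the ex ante favorite only if its realized welfare margin exceeds *half of its expected margin*, whereas efficiency asks only that the margin be positive. This law holds asymptotically in every symmetric equilibrium, uniformly over priors whose variance is bounded below. It is harmless when the means are exactly tied or far apart, which are the two cases a fixed prior can produce. In between, it yields a wrong decision with probability as high as $0.1613\ldots$, however large the group.

This constant is optimal in a broad class of the vote-buying mechanisms introduced by Eguia and Xefteris (2021). We allow any neutral, monotone outcome function and any even cost whose marginal cost has elasticity bounded away from zero and infinity. Both may be tuned to the size of the group, but not to the variance bound.

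With more alternatives, a single fixed prior suffices. If three alternatives have equal means, no symmetric equilibrium is asymptotically efficient unless the three pairwise differences in value have equal variances. With many alternatives, we construct a full-support prior under which even the best symmetric equilibrium almost never selects the optimum.

The force behind the binary result is an underdog effect, familiar from costly voting (Taylor and Yildirim 2010, Herrera et al. 2014). The closest precedent is Weyl (2017), who studies quadratic voting under aggregate uncertainty by heuristic approximations. In his normal example the decision threshold can approach half the prior mean, so the factor one half is anticipated there. We prove that it arises with independent values, whatever the shape of the prior, and that the resulting error is minimax. Chandar and Weyl (2019) study finite populations heuristically and numerically. We take the first-order conditions and the comparison of pivotalities in Step 1 from Eguia et al.

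Our criterion, like theirs, is the probability of choosing the efficient alternative. In a close decision the totals differ by order $\sqrt n$ among $n$ agents, so the loss per capita in our examples still vanishes.

## 2 Model Assumptions and Main Results

There are $n$ agents and $m\ge2$ alternatives. The value vectors $U^1,\dots,U^n\in[0,1]^m$ are private, independent draws from a commonly known prior $F$ with mean $\mu$ and covariance matrix $\Sigma$. Preferences are quasilinear.

Under QTM, agent $i$ chooses $A^i\in\mathbb R^m$ and pays $c|A^i|^2$ to the others, where $c>0$ is fixed. With $V=\sum_iA^i$, the chosen alternative $J$ equals $j$ with probability
$$Q_j=Q_j(V):=e^{V_j}\Big/\sum_ke^{V_k}.$$
An *equilibrium* is a symmetric Bayes-Nash equilibrium, possibly mixed. QTM always has one (Eguia et al. 2023, Proposition 1). The *error probability* of an equilibrium is the probability that $J$ does not maximize $\sum_iU^i_j$. Eguia et al. prove that it vanishes for each fixed $F$ satisfying two assumptions.

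**Assumption 1.** The means $\mu_1,\dots,\mu_m$ are distinct.

**Assumption 2.** For each $j$, the support of $F$ contains a positive multiple of the unit vector $e_j$.

When $m=2$, write
$$X^i=U^i_1-U^i_2,\qquad S=\sum_iX^i,\qquad \sigma=\operatorname{sd}(X^i),\qquad h=\frac{ES}{\sigma\sqrt n}.$$
For $\sigma_0\in(0,1)$, the *worst-case error* $\mathcal E_n(\sigma_0)$ of a mechanism is the supremum of the error probability over priors with $\sigma\ge\sigma_0$ and over equilibria. We set it equal to one if some such prior admits no equilibrium. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put
$$h^*=\sqrt{\tfrac83\log2},\qquad \eta^*=\Phi(h^*)-\Phi(h^*/2)=0.1613\ldots$$

**Theorem 1.** *Let $m=2$ and fix $c>0$ and $\sigma_0\in(0,1)$. As $n\to\infty$, uniformly over priors with $\sigma\ge\sigma_0$ and over equilibria of QTM,*
$$E\,\bigl|Q_1-\mathbf 1\{S>\tfrac12ES\}\bigr|\longrightarrow0. \tag{1}$$
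*Hence the error probability is $|\Phi(h)-\Phi(h/2)|+o(1)$, and $\mathcal E_n(\sigma_0)\to\eta^*$.*

In a *vote-buying mechanism* $(C,G)$ for two alternatives, agent $i$ casts a net vote $N^i\in\mathbb R$ and pays $C(N^i)$ to the others. Alternative 1 is chosen with probability $G(\sum_iN^i)$. For $\kappa\in(0,1]$, call the mechanism *$\kappa$-regular* if:

- $G$ is nondecreasing and $G(-v)=1-G(v)$;
- $C$ is even and continuously differentiable, with $C(0)=0$ and $C'>0$ on $(0,\infty)$;
- $(b/a)^{\kappa}\le C'(b)/C'(a)\le(b/a)^{1/\kappa}$ whenever $0<a<b$.

Every power cost with exponent above one qualifies for some $\kappa$, at any price, and $G$ may be discontinuous. Binary QTM is the case of logistic $G$ and $C(a)=ca^2/2$.

**Theorem 2.** *For every $\kappa\in(0,1]$ and $\varepsilon>0$ there are $\sigma_0>0$ and $n_0$ such that, for all $n\ge n_0$, every $\kappa$-regular mechanism has $\mathcal E_n(\sigma_0)\ge\eta^*-\varepsilon$.*

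For a fixed binary prior with $\sigma>0$, either $h=0$ or $|h|\to\infty$. So Theorem 1 also shows that Assumption 1 can be dropped from the fixed-prior result when $m=2$. This is the only such $m$. Let $Z\sim N(0,\Sigma)$ and define, for $j\ne k$,
$$\pi_{jk}=\frac{P(Z_j=\max_lZ_l\mid Z_j=Z_k)}{\operatorname{sd}(U_j-U_k)}.$$

**Theorem 3.** *Let $m\ge3$, and let $F$ have equal means and satisfy Assumption 2. Unless all the $\pi_{jk}$ coincide, there is $\varepsilon>0$ such that, for all large $n$, every equilibrium of QTM has error probability at least $\varepsilon$.*

For $m=3$ each numerator equals $1/2$, so the $\pi_{jk}$ coincide only if the three differences $U_j-U_k$ have the same variance. For any $m\ge3$, take independent coordinates with full support and mean $1/2$, and shrink the variances of the first two. Then $\pi_{12}$ diverges while $\pi_{13}$ stays bounded, so the theorem applies.

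**Theorem 4.** *For every $\varepsilon>0$ there are a number $m$ and a prior $F$, with equal means and support $[0,1]^m$, such that for every $c>0$ and all large $n$, every equilibrium of QTM has error probability at least $1-\varepsilon$.*

The intuition for Theorem 1 is as follows. Each agent votes in proportion to her value times her own pivotality. Summing over agents, the *expected* vote total is proportional to the expectation of $S$ conditional on a tied vote. Surprises in $S$ pass into the total at the same rate. If the vote is tied when $S=s_0$, the total is therefore proportional to $s_0+(S-ES)$. This must vanish at $S=s_0$, so $s_0=ES/2$. Pivotalities differ across agents only by a relative amount of order $n^{-1/2}$, but $n$ such differences add up to the size of the margin.

With many alternatives, one that rarely wins is rarely pivotal, so its vote total hardly responds to news. It can win only when the winning total lies in a narrow range. We arrange that alternatives of very different likelihoods need disjoint ranges, while the range that occurs says almost nothing about which kind of alternative is best.

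## 3 Proofs of Theorems 1–4

The argument has seven steps. Step 1 records the first-order conditions. Steps 2 and 3 prove Theorem 1, and Step 4 proves Theorem 2. Step 5 describes limits of equilibria under tied means, from which Steps 6 and 7 derive Theorems 3 and 4. The lemmas are proved in the Appendix.

**Terminology and Notation.** We omit the superscript of a generic agent. The *Laplacian* with weights $w_{jk}=w_{kj}$ is the matrix $\sum_{j<k}w_{jk}(e_j-e_k)(e_j-e_k)^\top$. The symbol $o_P(1)$ denotes convergence to zero in probability. Implicit constants never depend on $n$ or on the equilibrium, and in Steps 1–3 they depend on $F$ only through $\sigma_0$.

**Step 1. First-order conditions.**

Let $V^{-i}=V-A^i$, and define
$$q(a)=EQ(V^{-i}+a),\qquad r_{jk}(a)=E\bigl[(Q_jQ_k)(V^{-i}+a)\bigr],\qquad w_{jk}=E[Q_jQ_k]=Er_{jk}(A).$$
Let $L(a)$ and $L$ be the Laplacians with weights $r_{jk}(a)$ and $w_{jk}$, and put $w=\max_{j\ne k}w_{jk}$. The Jacobian of $q$ is $L(a)$, so in equilibrium
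$$2cA=L(A)U\quad\text{almost surely.}\tag{2}$$
In particular, the coordinates of $A$ sum to zero.

Comparison with abstention gives $\bar a:=\operatorname{ess\,sup}|A|\le c^{-1/2}$. Since $\log(Q_jQ_k)$ is 4-Lipschitz, the ratio $r_{jk}(a)/w_{jk}$ lies between $e^{-8\bar a}$ and $e^{8\bar a}$ for $|a|\le\bar a$. Together with (2), this gives
$$\bar a=O(w),\qquad r_{jk}(a)=w_{jk}\,e^{O(w)}\quad\text{for }|a|\le\bar a.\tag{3}$$

**Step 2. The expected vote total reflects welfare at a tie.**

Let $m=2$, $N=A_1-A_2$ and $T=\sum_iN^i$. Then $Q_1Q_2=g(T)$, where $g(t)=e^t/(1+e^t)^2$, and $w=Eg(T)$. Condition (2) becomes
$$cN=X\,r(N),\qquad r(a):=Eg(T-N^i+a).\tag{4}$$
Take any sequence of priors with $\sigma\ge\sigma_0$ and of corresponding equilibria, with $n\to\infty$. Put
$$R=\operatorname{sd}(T),\qquad z=ET/R,\qquad Y=(T-ET)/R.$$

**Lemma 1.** *We have $R>0$ and $w=O(n^{-1/4})$. If $z$ is bounded, then $w$ and $1/R$ are both of exact order $n^{-1/4}$.*

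Let $E^*$ denote expectation under the *pivotal measure*, whose density is $g(T)/w$. Summing (4) over agents and taking expectations gives the exact identity
$$c\,ET=E[S\,g(T)]=w\,E^*S.\tag{5}$$
The next lemma restates it in standard units.

**Lemma 2.** *We have $Y=(S-ES)/(\sigma\sqrt n)+o_P(1)$ and*
$$z=(1+o(1))\,h+E^*Y+o(1).\tag{6}$$

**Step 3. Proof of Theorem 1.**

It suffices to prove (1) along subsequences on which $z$ converges in $[-\infty,\infty]$.

Suppose the limit is finite. Since $g(t)e^{|t|}\le1$, Jensen's inequality gives $E^*|T|\le\log(1/w)$, which is $o(R)$ by Lemma 1. Hence $E^*Y=-z+o(1)$, and (6) yields $h=2z+o(1)$. Therefore
$$T/R=z+Y=\frac{S-\frac12ES}{\sigma\sqrt n}+o_P(1).$$
The right side has a nondegenerate normal limit. So $T$ and $S-\frac12ES$ have the same sign with probability tending to one.

Suppose instead that $z\to+\infty$; the case $z\to-\infty$ is symmetric. With probability at least $3/4$ we have $|Y|\le2$, so $w\ge\frac34g(R(z+2))$. The pivotal density is thus at most $4/3$ on $\{Y>2\}$, and
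$$E^*Y\le2+\tfrac43E|Y|\le4.$$
By (6), $h\to+\infty$. Chebyshev's inequality now shows that $T$ and $S-\frac12ES$ are both positive with probability tending to one.

In either case (1) follows, because $E|Q_1-\mathbf 1\{T>0\}|\le2w\to0$.

The formula for the error probability follows from (1) and the Berry-Esseen theorem. For $h\ge0$ it is maximized where $2\varphi(h)=\varphi(h/2)$, that is, at $h^*$. The maximum is approached by the priors on $\{(1,0),(0,1)\}$ with $EX=h^*/\sqrt n$, each of which satisfies Assumptions 1 and 2. ∎

**Step 4. Proof of Theorem 2.**

Changing the unit in which votes are measured preserves regularity. Since $aC'(a)$ increases continuously from $0$ to $\infty$, we may assume $C'(1)=n^{-1/2}$. Then
$$a^{1/\kappa}\le\sqrt n\,C'(a)\le1\qquad(0<a\le1).\tag{7}$$
Measure the sharpness of the outcome function by $\gamma(t)=G(t\sqrt n)-G(-t\sqrt n)$. Let $1/\rho$ be a large integer and put $\delta=\rho^{2/\rho}$. The first lemma handles blunt outcome functions, and the second handles sharp ones.

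**Lemma 3.** *There are $\sigma_1\in(0,1)$ and $n_1$, depending only on $\kappa$ and $\delta$, with the following property. If $n\ge n_1$, $\gamma(\delta)\le1/2$, and $X=\pm\sigma_1$ with equal probabilities, then every equilibrium has error probability above $1/5$.*

**Lemma 4.** *Let $\rho$ be small in terms of $\kappa,\varepsilon$, and let $n$ be large in terms of $\kappa,\varepsilon,\rho$. Suppose that some $b\in[\delta,\rho]$ satisfies*
$$\gamma(\rho b)>1/2,\qquad \gamma(b/\rho)-\gamma(\rho b)\le\rho.\tag{8}$$
*Then some prior with $\sigma\ge(\delta/2)^{1+1/\kappa}$ has a pure equilibrium with error probability at least $\eta^*-\varepsilon$.*

If $\gamma(\delta)\le1/2$, apply Lemma 3, noting that $1/5>\eta^*$. Otherwise, consider the increments $\gamma(\rho^{2k})-\gamma(\rho^{2k+2})$ for $0\le k<1/\rho$. They sum to at most one, so one of them is at most $\rho$. For that $k$, the number $b=\rho^{2k+1}$ satisfies (8), and Lemma 4 applies. Take $\sigma_0=\min\{\sigma_1,(\delta/2)^{1+1/\kappa}\}$. ∎

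**Step 5. Limits of equilibria under tied means.**

Fix $F$ with equal means that satisfies Assumption 2. Then $\Sigma$ is positive definite on $\mathcal H=\{y:\sum_jy_j=0\}$. Indeed, if $y\cdot U$ is almost surely constant, Assumption 2 forces all the $y_j$ to have the same sign, so $y\in\mathcal H$ implies $y=0$. Put
$$Z_n=n^{-1/2}\sum_i(U^i-\mu),\qquad \hat V=\sqrt{2c}\;n^{-1/4}V.$$

**Lemma 5.** *Every sequence of equilibria with $n\to\infty$ has a subsequence along which $n^{1/4}L/\sqrt{2c}$ converges to a Laplacian $\Lambda$ with weights $\lambda_{jk}\ge0$, each $P(J=k)$ converges to some $p_k$, and:*

*(i) $\hat V-E\hat V=\Lambda Z_n+o_P(1)$ and $\hat V_J=\max_j\hat V_j+o_P(1)$;*

*(ii) $E[QZ_n^\top]\to\Lambda^2\Sigma$, and $s^2:=\operatorname{tr}(\Lambda\Sigma\Lambda)\le E\max_jZ_j$;*

*(iii) $p_k(1-p_k)\le3s\Lambda_{kk}$ for every $k$.*

Part (ii) limits the combined variability of the vote totals. Part (iii) says that an alternative which sometimes wins and sometimes loses must often be pivotal.

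**Step 6. Proof of Theorem 3.**

Suppose that the error probability vanishes along some sequence of equilibria, and pass to the subsequence of Lemma 5. Then $p_k=P(Z_k=\max_jZ_j)>0$ for all $k$. By (i), the differences $E\hat V_j-E\hat V_k$ are bounded. The coordinates of $E\hat V$ sum to zero, so we may assume that $E\hat V\to\beta$.

Again by (i), the largest coordinate of $Z$ is almost surely a largest coordinate of $\beta+\Lambda Z$. The projection of $Z$ on $\mathcal H$ has a positive density. By continuity, for every $x\in\mathbb R^m$, each largest coordinate of $x$ is a largest coordinate of $\beta+\Lambda x$.

Taking $x=0$ gives $\beta=0$. Taking $x=-e_l$ shows that $\lambda_{jl}$ is the same for all $j\ne l$. Thus all weights equal one number $\lambda$, and $\Lambda^2=m\lambda\Lambda$ is also a Laplacian with equal weights.

Let $\Pi$ be the Laplacian with weights $\pi_{jk}/\sqrt{2\pi}$. Since errors vanish, Gaussian integration by parts gives
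$$\lim E[QZ_n^\top]=E\bigl[e_{\arg\max Z}\,Z^\top\bigr]=\Pi\Sigma.$$
By (ii), $(\Pi-\Lambda^2)\Sigma=0$. The rows of $\Pi-\Lambda^2$ lie in $\mathcal H$, so they vanish. Hence all the $\pi_{jk}$ coincide. ∎

**Step 7. Proof of Theorem 4.**

*The alternatives.* Fix an integer $d\ge2$, and put $\delta=d^{-2}$ and $D=2d$. Let $\xi$ be standard normal in the plane, so that $P(|\xi|>D)\le\delta$. Cut the plane into $dM$ equal sectors at the origin, colored cyclically $1,\dots,d$. For large $M$, every convex set $K$ and color $l$ satisfy
$$\bigl|P(\xi\in K,\ \xi\text{ has color }l)-P(\xi\in K)/d\bigr|\le\delta.\tag{9}$$
To see this, note that any two color classes differ by a rotation through at most $2\pi/M$. Such a rotation moves a point of norm at most $\sqrt M$ into or out of $K$ only if the point is within $2\pi/\sqrt M$ of $\partial K$. That neighborhood has Gaussian measure $O(M^{-1/2})$, uniformly in $K$ (Bhattacharya and Ranga Rao 1976, Section 3).

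Choose increasing multiples $m_1,\dots,m_d$ of $M$ recursively, with $m_1=Md^2$ and
$$\tau_l=\frac{\delta^2}{6d^2m_l^3},\qquad t_l=\frac{\delta\,\tau_l}{d\,m_l},\qquad m_{l+1}>\frac{D^2}{\delta\,t_l^2}.$$
Cut the sectors of color $l$ into $m_l$ equal subsectors in all, called *cells*. Each cell holds one alternative $j$, located at the unit vector $y_j$ that bisects it. Thus $m=\sum_lm_l$.

*The prior.* With probability $1-\theta$, an agent has an ideal point $I$ uniform on the unit circle, and $U_j=(1+y_j\cdot I)/2$. With probability $\theta$, her values are uniform on $[0,1]^m$. All means equal $1/2$, and
$$Z_{n,j}=\omega\,y_j\cdot\xi_n+\zeta_{n,j},\qquad \omega=\sqrt{(1-\theta)/8},\qquad E|\zeta_n|^2=m\theta/12.$$
Here $\xi_n$ is a standardized sum of bounded i.i.d. planar vectors, uncorrelated with $\zeta_n$. By the Berry-Esseen theorem, its law approaches that of $\xi$ uniformly over convex sets.

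Take a subsequence of equilibria as in Lemma 5. Below, $o(1)$ denotes a term whose upper limit in $n$ tends to zero with $\theta$, uniformly over $c$ and over such subsequences.

Let $j(x)$ be the alternative whose cell contains $x$. Apart from boundaries, it uniquely maximizes $y_j\cdot x$ unless that cell is first or last in its sector. Those cells have total probability at most $2M/m_1=2\delta$. Hence
$$P(J\text{ is optimal})\le P(J=j(\xi_n))+2\delta+o(1).\tag{10}$$
If some $p_k>1-\delta$, the right side is at most $4\delta+o(1)$. So assume that all $p_k\le1-\delta$.

*The response of votes to news.* For small $\theta$ we have $\omega\ge1/4$ and $E\max_jZ_j\le1$, so $s\le1$. Put $v_j=\omega\sum_k\lambda_{jk}(y_j-y_k)$. Then
$$\sum_j|v_j|^2\le s^2\le1.\tag{11}$$
An alternative $j$ of color $l$ is at distance at least $2/(dm_l)$ from all the others, so
$$|v_j|\ge v_j\cdot y_j=\frac\omega2\sum_k\lambda_{jk}|y_j-y_k|^2\ge\frac{\Lambda_{jj}}{2d^2m_l^2}.\tag{12}$$
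Call such a $j$ *active* if $p_j\ge\delta/m_l$. By (iii) and (12), it then has $|v_j|\ge\tau_l$.

Define $f_j(x)=E\hat V_j+v_j\cdot x$ and $f=\max_jf_j$. By (11) and (12), $\Lambda$ is bounded independently of $\theta$, so $\Lambda\zeta_n$ is negligible. Thus (i) gives $f_J(\xi_n)\ge f(\xi_n)-t_d$ with probability $1-o(1)$.

For $l<d$, call an alternative *$l$-quiet* if $|v_j|\le t_l/D$. By (11), fewer than $\delta m_{l+1}$ alternatives are not $l$-quiet. Let $b_l$ be the largest $E\hat V_j$ among $l$-quiet alternatives, and set
$$K_0=\mathbb R^2,\qquad K_l=\{f\le b_l+2t_l\}\quad(0<l<d),\qquad K_d=\emptyset.$$
These sets are convex. They are nested because $t_l$ and $b_l$ are nonincreasing.

*Exceptional events.* We discard four events, whose probabilities are bounded as follows, up to $o(1)$.

| Event | Bound |
|---|---|
| (a) $\lvert\xi_n\rvert>D$, or $f_J(\xi_n)<f(\xi_n)-t_d$ | $\delta$ |
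| (b) $J$ is not active | $d\delta$ |
| (c) For some $l<d$, $j(\xi_n)$ has color $l+1$ and is not $l$-quiet | $\delta$ |
| (d) For some $l<d$ and some active $j$ of color $l$, $\lvert f_j(\xi_n)-b_l\rvert\le2t_l$ | $2\delta$ |

For (c), each cell of color $l+1$ has probability $1/(dm_{l+1})$. For (d), each $j$ contributes at most $4t_l/(\sqrt{2\pi}\,\tau_l)\le2\delta/(dm_l)$.

*Conclusion.* Suppose that none of these events occurs and that $J=j(\xi_n)$ has color $l$. If $l>1$, then $J$ is $(l-1)$-quiet, so $f(\xi_n)\le b_{l-1}+2t_{l-1}$. If $l<d$, then $f(\xi_n)\ge b_l-t_l$, so $f_J(\xi_n)\ge b_l-2t_l$. Since (d) does not occur, in fact $f_J(\xi_n)>b_l+2t_l$.

In all cases, $\xi_n$ has color $l$ and lies in $K_{l-1}\setminus K_l$. These differences partition the plane. By (9), the probability that this happens for some $l$ is at most $1/d+2d\delta+o(1)$. Adding the exceptional events and using (10),
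$$P(J\text{ is optimal})\le4/d+6/d^2+o(1).$$
Choose $d$ large and then $\theta>0$ small. ∎

## 4 Discussion

The distortion in Theorem 1 does not need any variation in the intensity of preferences.

**Example 1.** Each agent has values $(1,0)$ with probability $\frac12+0.68/\sqrt n$, and $(0,1)$ otherwise. Sincere majority voting is always efficient. Adopting alternative 1 without a vote errs with limiting probability about $8.7\%$. QTM adopts alternative 1 only when the share of its supporters exceeds about $\frac12+0.34/\sqrt n$. It errs with limiting probability about $16.1\%$, in every equilibrium and at every fixed price.

Budget balance, small payments and ignorance of the prior do not themselves force these errors. Combine the exponential mechanism of Huang and Kannan (2012) with a residual claimant, as in Green and Laffont (1977). Let $\Psi(x)=\tau\log\sum_je^{x_j/\tau}$ with $\tau=n^{1/4}$. The first $n-1$ agents report their values, with sum $x$, and the outcome is drawn from $\nabla\Psi(x)$. An agent who reports $u$ pays the last agent
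$$\Psi(x-u)-\Psi(x)+u\cdot\nabla\Psi(x)\in[0,1/(8\tau)].$$
Truthful reporting is dominant because $\Psi$ is convex. With probability tending to one, the chosen total is within $n^{1/3}$ of the best. So the error probability vanishes in all the environments studied above. Unlike vote buying, this mechanism lets an agent's payment depend on what the others report.

We have not treated asymmetric equilibria. We also do not know whether Theorem 2 holds without the bounds on elasticity, or how quickly the error of the best equilibrium can approach one as $m$ grows.

## Appendix

We use two standard results.

**Berry-Esseen theorem** (Bentkus 2003). *Let $Y_1,\dots,Y_n$ be i.i.d. in $\mathbb R^k$, with mean zero and identity covariance. On every convex set, the law of $n^{-1/2}\sum_iY_i$ differs from the standard normal law by at most $C_kE|Y_1|^3/\sqrt n$, where $C_k$ depends only on $k$.*

**Maurey-Pisier inequality** (Pisier 1986). *If $\xi$ is a standard normal vector and $f$ is smooth and Lipschitz, then $E|f(\xi)-Ef(\xi)|\le\sqrt{\pi/2}\;E|\nabla f(\xi)|$.*

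**Proof of Lemma 1.** Since $|g'|\le g$, we have $|r'|\le r$. By (3), the map $a\mapsto ca/r(a)$ therefore has derivative $O(1/w)$ on $|a|\le\operatorname{ess\,sup}|N|$. It sends $N$ to $X$, so $\sigma_0\le O(1/w)\operatorname{sd}(N)$. Also $|N|=O(w)$. Hence $R$ has exact order $w\sqrt n$, and the standardized third absolute moment of $N$ is bounded.

As $g$ has bounded variation, the Berry-Esseen theorem gives
$$w=\int g(R(z+y))\,\varphi(y)\,dy+O(n^{-1/2}).$$
The integral is at most $1/R$, because $\int g=1$. Thus $w^2=O(n^{-1/2})$ and $R=O(n^{1/4})$.

The integral is also at least $2g(1)\varphi(|z|+1)\min(1,1/R)$. For bounded $z$, this bounds $w$ below by a constant multiple of $n^{-1/4}$. The order of $R$ follows. ∎

**Proof of Lemma 2.** By (3) and (4), $B^i:=cN^i/w=X^i+O(w)$. So $\sigma':=\operatorname{sd}(B^i)=\sigma+O(w)$, and $cR/w=\sigma'\sqrt n$. Let $\Delta$ be the centered sum of the $X^i-B^i$. Then
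$$S=ES+\sigma'\sqrt n\,Y+\Delta.\tag{13}$$
The terms of $\Delta$ are independent and $O(w)$, so Hoeffding's lemma gives $E\exp(|\Delta|/(w\sqrt n))=O(1)$. Since $w\to0$, the first claim follows.

The pivotal density is at most $1/w$. By Jensen's inequality,
$$E^*|\Delta|\le w\sqrt n\,\bigl(\log(1/w)+O(1)\bigr)=o(\sqrt n).$$
Identity (5) says that $E^*S=\sigma'\sqrt n\,z$. Apply $E^*$ to (13) and divide by $\sigma'\sqrt n$ to obtain (6). ∎

**Proof of Lemma 3.** Let $T=\sum_iN^i$. Since $EX=0$, comparison with abstention gives
$$EC(N)\le E[X\,G(T)]=E[S\,G(T)]/n\le\sigma_1/\sqrt n.$$
Call a vote *large* if its absolute value exceeds $\delta/20$. By (7) and Markov's inequality, a vote is large with probability $p=O(\sigma_1)$, where the constant depends only on $\kappa$ and $\delta$.

Let $\mathcal G$ record which agents cast large votes and what those votes are. Given $\mathcal G$, the variance of $T$ is at most $n\delta^2/400$. So, with probability at least $0.99$, $T$ lies in a $\mathcal G$-measurable interval of length $\delta\sqrt n$.

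On any such interval $G$ increases by at most $1/2$. This follows from $\gamma(\delta)\le1/2$ if the interval contains zero, and from $G(0)=1/2$ otherwise. Hence some $\mathcal G$-measurable $\Gamma\in[0,1/2]$ satisfies $\Gamma\le G(T)\le\Gamma+1/2$ with probability at least $0.99$.

Form $S'$ from $S$ by replacing the value of each agent who casts a large vote with a fresh draw from the law of $X$ given that the vote is not large. Then $S'$ is independent of $\mathcal G$. Moreover, $S-(S'-ES')$ has mean zero and variance at most $4p\sigma_1^2n$. For small $\sigma_1$ and large $n$, the central limit theorem for $S$ therefore gives
$$P\{S\,(S'-ES')\le0\}\le0.01.$$
In particular, the event $H=\{S'>ES'\}$ and its complement each have probability at least $0.49$. The error probability is at least
$$E[\tfrac12-\Gamma]\,P(H)+E[\Gamma]\,P(H^c)-0.02\ge0.225.\qquad∎$$

**Proof of Lemma 4.** We first specify the votes, and then find types that make them optimal. Here $o(1)$ refers to $n\to\infty$ followed by $\rho\to0$, uniformly over mechanisms and over $b$.

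*The votes.* Put $z=h^*/2$. Let $N=b\chi W$, where $\chi=\pm1$ has mean $z/\sqrt n$ and $W$ is independent and uniform on $[1-\rho,1+\rho]$. Let $f_n$ be the density of $n^{-1/2}\sum_{i<n}\chi_iW_i$.

The characteristic function of $\chi W$ has modulus at most $|\sin(\rho t)/(\rho t)|\le(1+\rho^2t^2/3)^{-1/2}$. So for $n\ge5$ that of $f_n$ has modulus at most $(1+\rho^2t^2/15)^{-2}$. By Fourier inversion and dominated convergence, $f_n$ and $f_n'$ converge uniformly to the $N(z,1+\rho^2/3)$ density and its derivative.

*The incentives.* Let $q(a)$ be the probability of alternative 1 when one agent votes $a$ and the others vote as above. Let $\nu$ be the Stieltjes measure of $y\mapsto G(b\sqrt n\,y)$. Then
$$q'(a)=\frac1{b\sqrt n}\,\psi\Bigl(\frac a{b\sqrt n}\Bigr),\qquad \psi(t):=\int f_n(y-t)\,\nu(dy).$$
Put $\alpha=\gamma(\rho b)>1/2$. By (8), $\nu$ has mass $\alpha+O(\rho)$ on $[-\rho,\rho]$ and at most $\rho$ on the rest of $(-1/\rho,1/\rho)$. Its total mass is at most one. Hence $|\psi|,|\psi'|\le1$ everywhere, and for $|t|\le2/\sqrt n$,
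$$\psi(t)=\alpha\varphi(z)+o(1),\qquad \psi'(t)=-\alpha z\varphi(z)+o(1).\tag{14}$$
Since $\varphi(z)>0.31$, we may assume $\psi(0)\ge1/7$. For $|t|\le\kappa/20$ we then have $\psi(t)>1/11$ and $|t\psi'(t)/\psi(t)|<\kappa$. By regularity,
$$x(a):=C'(a)/q'(a)$$
is strictly increasing on $\mathcal I=\{|a|\le\kappa b\sqrt n/20\}$.

*The equilibrium.* Fix $|a|\le2b$. The marginal payoff of type $x(a)$ at a vote $a'\in\mathcal I$ is $q'(a')(x(a)-x(a'))$. For $a'\notin\mathcal I$ and large $n$, the marginal cost dominates:
$$|x(a)q'(a')|\le11\,C'(2b)<(\kappa\sqrt n/40)^\kappa\,C'(2b)\le|C'(a')|.$$
So $a$ is the unique best response of type $x(a)$.

Let $X=x(N)$ and $U=(\max(X,0),\max(-X,0))$. By (7),
$$b\,(b/2)^{1/\kappa}\le|X|\le11b\le1.$$
Since $X$ has the sign of $\chi$, this prior has $\sigma\ge(\delta/2)^{1+1/\kappa}$. The strategy $N=x^{-1}(X)$ is a pure equilibrium for it.

*The error.* Put $x_0=b\sqrt n\,C'(b)/\psi(0)$. By (14),
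$$\frac X{x_0}=\chi\,\frac{C'(bW)}{C'(b)}\,\frac{\psi(0)}{\psi(\chi W/\sqrt n)}=\chi\,\frac{C'(bW)}{C'(b)}+\frac{z+o(1)}{\sqrt n}.$$
The ratio $C'(bW)/C'(b)$ is $1+o(1)$ by regularity, and it is independent of $\chi$. Thus $X/x_0$ has mean $(2z+o(1))/\sqrt n$, while $N/b$ has mean $z/\sqrt n$. Each differs from $\chi$ by a variable of variance $o(1)$. With $\Xi=n^{-1/2}\sum_i(\chi_i-E\chi_i)$,
$$\frac S{x_0\sqrt n}=2z+\Xi+o_P(1),\qquad \frac T{b\sqrt n}=z+\Xi+o_P(1).$$
So $S$ and $T$ have opposite signs with probability $\Phi(2z)-\Phi(z)+o(1)=\eta^*+o(1)$.

With probability $1-o(1)$ we have $\rho\le|T|/(b\sqrt n)\le1/\rho$. In that case (8) gives $G(T)=\frac12(1+\alpha\operatorname{sign}T)+O(\rho)$. The error probability is therefore
$$\tfrac12(1-\alpha)+\alpha\eta^*+o(1)\ge\eta^*-o(1).\qquad∎$$

**Proof of Lemma 5.** No type gains by deviating to the constant vote $EA$. Since the means are equal, $\mu\cdot q(a)$ does not depend on $a$. Averaging over types therefore gives
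$$c\,E|A-EA|^2\le E[(U-\mu)\cdot q(A)]=n^{-1/2}E[Z_n\cdot Q]=O(n^{-1/2}).$$
On the other hand, (2) gives
$$2c\,E[(U-\mu)\cdot(A-EA)]=\sum_{j<k}E\bigl[r_{jk}(A)(U_j-U_k)^2\bigr].$$
By (3), the right side is at least a constant multiple of $w$. The Cauchy-Schwarz inequality yields $w=O(n^{-1/4})$, so the required subsequence exists.

*(i)* By (2) and (3), $2cA=LU+O(n^{-1/2})$. Centering and summing over agents gives $\hat V-E\hat V-\Lambda Z_n\to0$ in mean square. Also $P(V_J\le\max_jV_j-t)\le me^{-t}$, which gives the second claim.

*(ii)* By (3),
$$q(A)=q(0)+LA+O(w^3)=q(0)+L^2U/(2c)+O(n^{-3/4}).$$
Therefore
$$E[QZ_n^\top]=\sqrt n\,E[q(A)(U-\mu)^\top]=\frac{\sqrt n}{2c}L^2\Sigma+o(1)\longrightarrow\Lambda^2\Sigma.$$
Take traces and use $Q\cdot Z_n\le\max_jZ_{n,j}$.

*(iii)* We need a normal approximation that does not deteriorate when $L$ is nearly singular. All weights of $L$ are positive, so $L$ is invertible on $\mathcal H$. Let $y=L^{-1}(e_j-e_k)$. Then
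$$y_j-y_k=y^\top Ly\ge w_{jk}(y_j-y_k)^2.$$
Each other coordinate of $y$ is a weighted average of the rest, so all coordinates lie between $y_k$ and $y_j$. They sum to zero, and hence $\max_l|y_l|\le1/w_{jk}$.

It follows from (2) and (3) that $B:=2cL^{-1}A$ differs by $O(w)$ from the projection of $U$ on $\mathcal H$. Thus $B$ is bounded, and its covariance is uniformly nonsingular on $\mathcal H$ for large $n$. Apply the Berry-Esseen theorem to $\sum_iB^i$. It shows that the law of $V=L\sum_iB^i/(2c)$ is within $O(n^{-1/2})$, on convex sets, of that of a normal vector $\tilde V$ with the same mean and covariance.

The sets $\{v:Q_k(v)\ge t\}$ are convex. So $\tilde Q_k:=Q_k(\tilde V)$ satisfies
$$E\tilde Q_k=p_k+o(1),\qquad E[\tilde Q_k(1-\tilde Q_k)]=L_{kk}+O(n^{-1/2}).$$
In particular, $\operatorname{var}\tilde Q_k\to p_k(1-p_k)$.

Write $\tilde V_j=EV_j+a_j\cdot\xi$ with $\xi$ standard normal. By the proof of (i),
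$$\max_j|a_j|\le(s+o(1))\,n^{1/4}/\sqrt{2c}.$$
The gradient of $\tilde Q_k$ in $\xi$ is $\sum_j\tilde Q_k\tilde Q_j(a_k-a_j)$. Since $0\le\tilde Q_k\le1$, the Maurey-Pisier inequality gives
$$\operatorname{var}\tilde Q_k\le E|\tilde Q_k-E\tilde Q_k|\le\sqrt{2\pi}\,\max_j|a_j|\;E[\tilde Q_k(1-\tilde Q_k)]\le3s\Lambda_{kk}+o(1).\qquad∎$$
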